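# A Prompt-Free Likelihood Ratio for Watermark Detection and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio test for a language model watermark uses next token probabilities (NTPs), which depend on a prompt that the detector does not have. We ask whether the watermark can be designed so that its likelihood ratio does not depend on the prompt. Equivalently, the key should reveal nothing about the prompt beyond what the text reveals. Given any estimate of the NTPs, we construct an exactly unbiased watermark whose likelihood ratio is determined by that estimate, up to an explicit error. We then find the optimal cost of this property when the prompt acts independently on different prefixes. With $N$ model calls per token and $n$ tokens, the smallest possible advantage from knowing the prompt is $nN^{-\lambda}$ nats, up to powers of $\log N$, where $\lambda$ is an explicit function of the watermark strength. The lower bound covers all unbiased watermarks. For symmetric models, the largest evidence per token attainable with $n^\gamma$ calls and vanishing advantage is the Rényi entropy of order $\gamma/(\gamma-1)$.

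## 1 INTRODUCTION

An unbiased watermark makes the output of a large language model (LLM) depend on a secret key without changing its distribution. A detector holding the key then tests for this dependence. In exponential minimum sampling (EMS; Aaronson, 2023), the dependence is strong at unlikely tokens and weak at predictable ones, so the detector benefits from knowing which tokens are which.

Li, Li and Zhang (2025) exploit this with a likelihood ratio (LR) test that weights each token according to its NTP. Their oracle test needs the true prompt. Their practical tests use an empty prompt, or the most likely prompt in an instruction set, and recover only part of the oracle's gain.

We turn this problem around. Can the watermark be adapted to the detector's estimate of the NTPs, so that the true prompt is of no further use? The question also concerns privacy. The oracle's advantage in expected log-likelihood ratio equals the additional information about the prompt that one obtains by holding the key. Removing the advantage therefore lets a provider share its key with a detection service without exposing more of its users' prompts.

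The answer depends on computation. Texts occasionally contain long stretches that are more predictable than the detector expects. If the watermark fades on these stretches, the key reveals where they are. To keep it from fading, the generator must search for predictable continuations that also fit the key. We give a search procedure and show that its cost is optimal up to logarithmic factors.

### 1.1 Related Works and Contributions

Most work on unknown NTPs fixes the watermark and improves the detector. Li et al. (2024) derive minimax scores, and Ma (2026) develops predictive likelihood ratios. Lattimore (2026) shows that EMS with a refined detector is nearly optimal among model-agnostic schemes for independent, symmetric next token distributions. These results do not eliminate the oracle's advantage. Han and Hashimoto (2026) study a different privacy goal, which is to conceal whether an individual text is watermarked.

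Several watermarks use extra model calls. Kirchenbauer et al. (2023) combine green lists with beam search, which biases the text. Giboulot and Furon (2024) and Bahri and Wieting (2024) select among independently drawn continuations, so their number of draws is exponential in the evidence gained per selection.

In information theory, our criterion is related to perfect privacy (Rassouli and Gündüz, 2021) and to excess functional information (Li and El Gamal, 2018). The latter work implies that the oracle's advantage can be reduced to $O(\log n)$ with unrestricted computation. Liu et al. (2024) give a differentially private version of that construction. Its running time is exponential in the mutual information between input and output, which here can be of order $n$.

We borrow several techniques. Our pruning step is standard in particle filtering (Fearnhead and Clifford, 2003), and Lew et al. (2023) use particle methods to condition LLMs on constraints. Collecting entropy before watermarking is an idea of Christ et al. (2024). Our lower bound is inspired by the analysis of noise bursts in sequential decoding (Jacobs and Berlekamp, 1967), where Rényi entropies also govern computation (Arıkan, 1996).

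To our knowledge, the following results are new.

- We construct an exactly unbiased watermark with a prescribed prompt-free LR, and bound the approximation error for every LLM and prompt (Theorem 1).
- We determine the trade-off between evidence, model calls and the oracle's advantage (Theorems 2 and 3). The lower bound allows arbitrary keys, memory, lookahead and backtracking.
- We identify the exact evidence rate below which a given polynomial budget can make the advantage vanish (Corollary 2).

Section 2 formulates the problem, and Section 3 presents the watermark. Section 4 establishes its optimality. Section 5 gives a numerical illustration, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 WATERMARK DETECTION WITHOUT THE PROMPT

### 2.1 Problem Setups

Let $\mathcal V$ be a finite vocabulary. A prompt $z$ assigns a next token distribution $\mu_u$ to each string $u$ of length less than $n$. If $s=uk$ extends $u$ by the token $k$, write $p(s)=\mu_u(k)$. The NTPs of a text $y$ are $p_i=p(y_{1:i})$, and its probability is $P_z(y)=\prod_i p_i$. We write $u\preceq y$ if $u$ is a prefix of $y$. Logarithms are natural.

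A *watermark* consists of a key $\xi\sim\nu$, independent of the prompt, and a generator. The generator sees the key and has private coins. It learns about the prompt through *model calls*, each of which returns $\mu_u$ for a string $u$ of its choice. It outputs a text $Y\in\mathcal V^n$.

Let $\mathbb P_z$ be the joint law of $(\xi,Y)$. The watermark is *unbiased* if $Y\sim P_z$ for every $z$. It has *budget* $N$ if it makes at most $Nn$ calls. EMS has budget one.

A test has level $\alpha$ if, for every fixed text, it rejects with probability at most $\alpha$ under an independent key. The randomization test of Li, Li and Zhang (2025) has this property.

### 2.2 The Oracle Gap

Let the prompt $Z$ be random. The expected log-likelihood ratio of a detector that knows $Z$ is $I(\xi;Y\mid Z)$. We call this the *evidence*; it is the measure of watermark strength used by He et al. (2026).

A detector without the prompt can use any $\Lambda(\xi,y)\ge0$ satisfying $\int\Lambda(\xi,y)\,\nu(d\xi)=1$ for all $y$. This includes likelihood ratios computed from a prompt estimated from the text. By Gibbs' inequality, the largest possible value of $\mathbb E\log\Lambda$ is $I(\xi;Y)$.

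Since $\xi$ and $Z$ are independent, the chain rule gives

$$
\mathsf G:=I(\xi;Y\mid Z)-I(\xi;Y)=I(Z;\xi\mid Y).\tag{1}
$$

We call $\mathsf G$ the *oracle gap*. It measures both the value of the prompt for detection and the value of the key for learning the prompt. It vanishes exactly when a single function is the LR for almost every prompt.

## 3 METHODOLOGY

### 3.1 A Prescribed Likelihood Ratio

Let $q(s)\in(0,1]$ be any estimate of $p(s)$ that does not use the true prompt, and put $q_i=q(y_{1:i})$. It may be a constant, or the regularized empty-prompt estimate of Li, Li and Zhang (2025). Evaluations of $q$ are not counted as model calls. Counting them for the empty-prompt estimate would at most double the budget.

Choose integers $N$ and $1\le w<L$, and numbers $\eta,\theta$ with

$$
\eta\le 1/2,\qquad 1/N\le\theta\le\eta/2 .
$$

Divide the text into $B=\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. Let $\mathcal I_b$ be the last $L-w$ positions of block $b$.

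The key consists of independent $\mathrm{Unif}[0,1]$ variables $\xi_{b,v}$, indexed by a block $b$ and a string $v$ of length at most $L$. For $i\in\mathcal I_b$, let $\xi_i(y)=\xi_{b,v}$, where $v$ is the part of block $b$ up to position $i$. Our target is

$$
\Lambda=\prod_{b=1}^B\Lambda_b,\qquad
\Lambda_b(\xi,y)=\eta+(1-\eta)\prod_{i\in\mathcal I_b}\frac{\mathbf 1\{\xi_i(y)\le q_i\}}{q_i}.\tag{2}
$$

Since $\int\Lambda\,d\nu=1$ for every text,

$$
\mathbb Q_z(d\xi,y)=P_z(y)\Lambda(\xi,y)\nu(d\xi)
$$

is a probability law.

Call a block *marked* if all its indicators in (2) equal one. Under $\mathbb Q_z$, given the text, blocks are marked independently with probability at least $1-\eta$. Under an independent key, this probability is $\prod_{i\in\mathcal I_b}q_i$.

### 3.2 Generating the Text

We generate the blocks in order. Within a block, $p$ and $q$ are evaluated after the text already produced. The generator keeps a collection of strings with weights $m(v)$, whose total is denoted by $M$. Initially it holds only the empty string, with weight $1-\eta$.

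For each round $j=1,\dots,L$, it does the following.

1. **Expand.** Call the model on every string of positive weight. Replace the string by its one-token extensions, dividing its weight according to the next token distribution.
2. **Visit** the new strings of positive weight in a fixed order. At each string $v$:
   - *Check.* If $j>w$ and $m(v)/q(v)\le\theta$, multiply $m(v)$ by $\mathbf 1\{\xi_{b,v}\le q(v)\}/q(v)$.
   - *Prune.* If now $0<m(v)<1/N$, use a private coin to set the weight to $1/N$ with probability $Nm(v)$, and to zero otherwise.
   - *Halt* the entire search for this block if now $M>1-\theta$.

When the search ends, select a current string $v$ with probability $m(v)$, or the empty string with probability $1-M$. Complete it to length $L$ by ordinary sampling with private coins. The remainder of the text after block $B$ is also sampled in the ordinary way.

The weights are never normalized, because the normalizing constant would depend on the prompt. The unused weight $\eta$ absorbs their fluctuations.

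To state the guarantee, fix $\beta\in(0,1/N]$. Call block $b$ *regular* if the product of its first $w$ NTPs is at most $\beta$ and

$$
\prod_{i\in J}\frac{p_i}{q_i}\le N\theta\quad\text{for every interval }J\subseteq\mathcal I_b.\tag{3}
$$

Put

$$
\delta=\sqrt{LN\beta}+2\exp\{-\eta^2/(9L\theta)\}.
$$

**Theorem 1.** For every LLM and every prompt $z$, the following results hold.

(i) The watermark is exactly unbiased and has budget $N$.

(ii) The total variation distance satisfies

$$
\mathrm{TV}(\mathbb P_z,\mathbb Q_z)\le\varepsilon_z:=4P_z(\text{some block is irregular})+B\delta .
$$

(iii) If $q\ge c>0$, then

$$
\mathrm{KL}(\mathbb P_z\|\mathbb Q_z)\le\Big(1+\log\frac{2}{\eta c^{L}}\Big)\sum_{b=1}^B\{3P_z(\text{block $b$ is irregular})+\delta\}.
$$

**Corollary 1.** Consider the test that rejects for large $\Lambda$, randomized to have size $\alpha$ for each text. No level-$\alpha$ test, even one that knows $z$, exceeds its power by more than $2\varepsilon_z$. Moreover, any inference made from the text and key can be reproduced from the text alone, up to total variation $\varepsilon_z$.

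### 3.3 Choosing the Estimated NTPs

Write $H_a(\mu)=(1-a)^{-1}\log\sum_k\mu(k)^a$ for the Rényi entropy.

**Example 1 (a detector without the LLM).** Take $q\equiv e^{-r}$ with $r>0$, and suppose that $H_{1+\lambda}(\mu_u)\ge r$ at every prefix for some $\lambda>0$. Then $(p_i/q_i)^\lambda$ has conditional mean at most one. By Ville's inequality, (3) fails somewhere with probability at most $n(N\theta)^{-\lambda}$.

If every NTP is at most $e^{-r}$, then (3) holds even with $\theta=1/N$. Fix $\eta$ and take $L=\lceil\sqrt N\rceil$, $w=\lceil\eta L\rceil$ and $\beta=e^{-rw}$. For large $N$ this gives $\varepsilon_z\le ne^{-\Omega(\sqrt N)}$. Thus $O(\log^2n)$ calls per token suffice for all such prompts simultaneously.

**Example 2 (an instruction set).** Let $\bar P$ be the uniform mixture over $K$ prompts, one of which is the true prompt $z$. Let $q$ be the NTP function of $\bar P$.

Under $P_z$, the ratio $T_i=\bar P(y_{1:i})/P_z(y_{1:i})$ is a supermartingale with $T_0=1$ and $T_i\ge1/K$. Each product in (3) has the form $T_{i-1}/T_j$. Hence (3) fails somewhere with probability at most $K/(N\theta)$, for any LLM and text length.

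## 4 THE OPTIMAL TRADE-OFF

We now consider a rich family of prompts, for which the preceding text does not determine the next token distribution. Let $\bar p(s)=\mathbb E\,p(s)$, and define

$$
\pi_s(dx)=\frac{x\,\Pr\{p(s)\in dx\}}{\bar p(s)}.
$$

**Condition 1.** The distributions $\mu_u$ are independent across prefixes. There is a constant $c\in(0,1)$ such that, for every $s$, we have $\bar p(s)\ge c$, the law $\pi_s$ is supported on $[c,1]$, and $\mathrm{Var}_{\pi_s}(\log x)\ge c$.

The distributions need not have a common law. For example, the prompt may add independent, bounded, nondegenerate perturbations to the bounded logits of an arbitrary base model.

Under Condition 1, $\pi_s$ is the posterior law of the NTP given that the text begins with $s$. For $\lambda>0$, define its power mean and the corresponding evidence level by

$$
q_\lambda(s)=\Big(\int x^\lambda\,\pi_s(dx)\Big)^{1/\lambda},\qquad
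R_n(\lambda)=\mathbb E\sum_{i=1}^n\log\frac1{q_\lambda(Y_{1:i})}.\tag{4}
$$

The function $R_n$ is continuous and strictly decreasing. As $\lambda\downarrow0$, it tends to $H(Y\mid Z)$, the largest evidence that any unbiased watermark can have.

In the next two theorems, $C$ and $N_0$ depend only on $c$ and $\lambda$.

**Theorem 2.** Assume Condition 1, and let $\lambda>0$, $N\ge N_0$ and $n\ge(\log N)^4$. The watermark of Section 3, with budget $N$ and suitable parameters, satisfies

$$
I(\xi;Y)\ge R_n(\lambda),\qquad \mathsf G\le C\,nN^{-\lambda}(\log N)^{6+7\lambda}.
$$

**Theorem 3.** Under the same assumptions, every unbiased watermark with budget $N$ and evidence $I(\xi;Y\mid Z)\ge R_n(\lambda)$ satisfies

$$
\mathsf G\ge C^{-1}\,nN^{-\lambda}(\log N)^{-3-3\lambda}.
$$

In particular, at these evidence levels, every watermark with a constant budget has a gap linear in $n$. This includes EMS. Polynomial budgets produce a sharp threshold.

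**Corollary 2.** Assume Condition 1 with a fixed $c$. Fix $\gamma>1$ and $\epsilon>0$, allow $n^\gamma$ model calls, and put $\lambda^*=1/(\gamma-1)$. For large $n$:

(i) Evidence at least $R_n(\lambda^*)-\epsilon n$ is attainable with $\mathsf G\le n^{-\Omega(1)}$.

(ii) Evidence at least $R_n(\lambda^*)+\epsilon n$ forces $\mathsf G\ge n^{\Omega(1)}$.

**Example 3 (symmetric models).** Let each $\mu_u$ be an independent, uniformly random rearrangement of a fixed vector $\mu$ whose positive entries are not all equal. Then $q_\lambda\equiv\exp\{-H_{1+\lambda}(\mu)\}$, so the detector does not need the LLM. The threshold in Corollary 2 is

$$
H_{\gamma/(\gamma-1)}(\mu)\quad\text{nats per token}.\tag{5}
$$

It tends to the min-entropy as $\gamma\downarrow1$, equals the collision entropy at $\gamma=2$, and tends to the Shannon entropy as $\gamma\to\infty$. No fixed polynomial budget reaches the Shannon entropy.

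**Remark 1.** Theorems 2 and 3 remain valid if the $\mu_u$ are only $(N+1)n$-wise independent. They therefore do not require exponentially long prompts. For a binary vocabulary in Example 3, a random polynomial over the field with $2^n$ elements gives a suitable prompt of $O(Nn^2)$ bits.

## 5 NUMERICAL ILLUSTRATION

Take $\mu=(0.8,0.2)$ in Example 3. The following values come from the formulas above and involve no simulation.

For two tokens, EMS outputs the first token when a uniform variable determined by the key falls below that token's probability. With probability $0.4$, this variable determines the output regardless of the prompt. Otherwise the output is a fair coin to a detector without the prompt.

EMS thus gives $0.500$ nats per token to the oracle and $0.4\log2\approx0.277$ to the best prompt-free detector. By (1), its key reveals an additional $0.223$ nats per token about the prompt.

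**Table 1:** Threshold evidence per token for a vanishing total gap.

| Exponent $\gamma$ of the number of calls | $\downarrow1$ | 1.25 | 1.5 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Evidence in nats | 0.223 | 0.279 | 0.327 | 0.386 | 0.434 | 0.500 |

With $n^{1.25}$ calls, the proposed watermark asymptotically gives more evidence than any prompt-free detector can extract from EMS. At the same time, the total information added by its key tends to zero.

## 6 DISCUSSION

The dependence of the LR test on the prompt can be removed during generation, and Theorems 2 and 3 give the cost. The logarithmic factors in our construction are large, and we have not tested it on an LLM. We claim no improvement for the very short texts studied by Li, Li and Zhang (2025).

The watermark has limited robustness to attacks. With $q\equiv e^{-r}$, an intact marked block can be found by scanning over block keys and offsets. For a published text of length $n'$, the false alarm probability is at most $Bn'e^{-r(L-w)}$. Edits that touch every block are not covered.

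Two questions remain open. For evidence rates below $\lim_{\lambda\to\infty}R_n(\lambda)/n$, the gap per token decays faster than every power of $N$, but we do not know its exact order. Also, Example 2 shows that small instruction sets can be cheaper to handle than Theorem 3 would suggest. A characterization for arbitrary dependence between prefixes would connect the two cases.

# Supplementary Materials

## A PROOFS OF THE MAIN RESULTS

Besides elementary properties of mutual information, we use two classical inequalities.

- **Freedman (1975).** Suppose a martingale has increments bounded by $\theta$ in absolute value and total conditional variance at most $v$. It ever rises by $t$ with probability at most $\exp\{-t^2/(2v+2\theta t)\}$.
- **Berry–Esseen** (see Shevtsova, 2010). Suppose independent centered variables are bounded by $\kappa$ in absolute value and have total variance $\sigma^2$. The distribution function of their standardized sum is within $\kappa/\sigma$ of the standard normal one.

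### Proof of Theorem 1

Fix a block and the preceding text. Write $\xi$ for the block's key and $P$ for the conditional law of its continuation. Sums over $y$ range over strings of length $L$ with $P(y)>0$.

**(i)** A key entry is read only during the visit to its string. Hence a visit replaces a weight $m$ by a nonnegative weight $m'$ with

$$
\mathbb E[m'\mid\text{past}]=m,\qquad\text{and either } m'=m\text{ surely or }m,m'\le\theta.\tag{A.1}
$$

Expansion preserves $M$, and a visit increases it by at most $\theta$. The halting rule therefore ensures $M\le1$, so the final selection is well defined.

After a round that ends without halting, every positive weight is at least $1/N$ and $M\le1-1/N$. Each round thus makes at most $N-1$ calls. Completion takes at most $L$ further calls, for a total of at most $NL$.

For a fixed $y$, consider

$$
F(y)=\sum_{v\preceq y}m(v)P(y\mid v)+(1-M)P(y),
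$$

where the sum is over current strings. Initially $F(y)=P(y)$. Expansion leaves it unchanged, and visits preserve its conditional mean by (A.1). Its terminal value is the probability of outputting $y$ given the search. The block therefore has law $P$. Since different blocks have independent keys, the text has law $P_z$.

**(ii)** Let $S(y)=\mathbb E[F(y)\mid\xi]$, with $F$ at its terminal value. This is the output law given the key. Put

$$
g(y)=\prod_{j=w+1}^L\frac{\mathbf 1\{\xi_{y_{1:j}}\le q_j\}}{q_j},\qquad
T(y)=P(y)\{\eta+(1-\eta)g(y)\}.
$$

Let $\rho$ be the $P$-probability that the block is irregular. We first prove

$$
\tfrac12\,\mathbb E\sum_y|S(y)-T(y)|\le3\rho+\delta.\tag{A.2}
$$

*Step 1: Removing the halting rule.* By (A.1), $M$ is a martingale with increments bounded by $\theta$. A visit to weight $m$ has conditional variance at most $\theta m$. The weights at the start of a round sum to at most one, so the total conditional variance is at most $L\theta$.

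The halting event $\mathcal H$ requires a rise of at least $\eta-\theta\ge\eta/2$. Since $L\ge2$ and $\eta\le1/2$, Freedman's inequality gives

$$
\Pr(\mathcal H)\le\exp\{-\eta^2/(9L\theta)\}.
$$

Continue the search with the halting rule disabled, and denote the resulting quantities by $\widetilde m,\widetilde M,\widetilde F,\widetilde S$. The last two may be signed.

Off $\mathcal H$, we have $F=\widetilde F$. On $\mathcal H$, we have $\sum_y|F(y)-\widetilde F(y)|\le2+2\widetilde M$. Optional stopping gives $\mathbb E[\widetilde M\mathbf 1_{\mathcal H}]\le\Pr(\mathcal H)$. Therefore

$$
\mathbb E\sum_y|S(y)-\widetilde S(y)|\le4\Pr(\mathcal H).\tag{A.3}
$$

*Step 2: Regular strings are always checked.* Let $y$ be regular, and let $m_j$ be the weight of $y_{1:j}$ after its visit in the continued search. If it survives the first $w$ rounds, then $m_w=1/N$, because $P(y_{1:w})\le1/N$.

Whenever it survives a later checked visit, its weight becomes $m_j=\max\{1/N,\,m_{j-1}p_j/q_j\}$. By induction and (3), as long as it survives,

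$$
\frac{m_{j-1}p_j}{q_j}=\frac1N\max_{w<i\le j}\prod_{t=i}^j\frac{p_t}{q_t}\le\theta .
$$

No check along $y$ is therefore skipped. Pruning preserves means given the key, so

$$
\Delta(y):=\mathbb E[\widetilde m(y)\mid\xi]-(1-\eta)P(y)g(y)
$$

vanishes for regular $y$. For any $y$, both terms are nonnegative with mean $(1-\eta)P(y)$. Hence $\mathbb E\sum_y|\Delta(y)|\le2\rho$.

With $W=\sum_yP(y)g(y)$, we have

$$
\widetilde S(y)-T(y)=\Delta(y)+P(y)\Big\{(1-\eta)(1-W)-\sum_{y'}\Delta(y')\Big\}.
$$

Consequently,

$$
\mathbb E\sum_y|\widetilde S(y)-T(y)|\le4\rho+\mathbb E|W-1|.\tag{A.4}
$$

*Step 3: Concentration of $W$.* Let $W_0$ be the part of $W$ contributed by regular strings. Suppose the longest common prefix of $y$ and $y'$ has length $j$. The covariance of $g(y)$ and $g(y')$ is zero if $j\le w$, and is at most $\prod_{t=w+1}^jq_t^{-1}$ otherwise. Thus

$$
\mathrm{Var}(W_0)\le\sum_{y\text{ regular}}P(y)\sum_{j=w+1}^LP(y_{1:w})\prod_{t=w+1}^j\frac{p_t}{q_t}\le LN\beta .
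$$

The remainder $W-W_0$ is nonnegative with mean $\rho$, so $\mathbb E|W-1|\le\sqrt{LN\beta}+2\rho$. Together with (A.3) and (A.4), this proves (A.2).

*Step 4: Combining the blocks.* Couple $\mathbb P_z$ and $\mathbb Q_z$ block by block, using a maximal coupling while their histories agree. By (A.2) and part (i), the probability that they first disagree at block $b$, with no earlier irregular block, is at most

$$
3P_z(\text{$b$ is the first irregular block})+\delta .
$$

Summing over $b$ and adding the probability that some block is irregular proves (ii).

**(iii)** Return to a single block. Given the key, pruning preserves means and a check multiplies a weight by at most $1/c$. Hence the first term of $F(y)$, multiplied by $c$ for each visit made along $y$, is a supermartingale given the key. There are at most $L$ such visits, so $S(y)\le(c^{-L}+1)P(y)$.

Since $T(y)\ge\eta P(y)$, the ratio $f=S/T$ is at most $f_0=2c^{-L}/\eta$. For $0\le f\le f_0$,

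$$
f\log f-f+1\le(1-f)_++(f-1)_+\log f_0 .
$$

Integrating against the target law shows that the block's KL divergence is at most $1+\log f_0$ times its total variation distance. The result follows from (A.2) and the chain rule. ∎

### Proof of Corollary 1

Under $\mathbb Q_z$, the key has density $\Lambda(\cdot,y)$ given the text. By the Neyman–Pearson lemma, applied to each text, the stated test is most powerful under $\mathbb Q_z$. Replacing $\mathbb Q_z$ by $\mathbb P_z$ changes the power of each test by at most $\varepsilon_z$.

For the second claim, draw a simulated key from $\Lambda(\xi,Y)\nu(d\xi)$. This does not require the prompt, and the resulting pair has law $\mathbb Q_z$. ∎

### An auxiliary lemma

For the remaining proofs, put $\kappa=\log(1/c)$ and $c_1=c^{1+\lambda}$.

**Lemma A.1.** Under Condition 1, the following hold for every unbiased watermark.

(a) The text has law $\bar P(y)=\prod_i\bar p(y_{1:i})$. Given $Y=y$, the NTPs are independent with laws $\pi_{y_{1:i}}$.

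(b) For $0<t\le\lambda$, we have $c\le q_t(s)\le1$ and $c_1/2\le\partial_t\log q_t(s)\le\kappa^2$.

(c) Under the probability law $\widetilde\pi_s(dx)=\{x/q_\lambda(s)\}^\lambda\pi_s(dx)$, the variable $\log\{x/q_\lambda(s)\}$ has mean $d(s)\in[\lambda c_1/2,\kappa]$ and variance in $[c_1,\kappa^2]$.

*Proof.* Part (a) is Bayes' rule, because the factors of $P_Z(y)$ are independent.

Let $\psi(t)=\log\int x^t\pi_s(dx)$. Then $\psi''(t)$ is the variance of $\log x$ under a law whose density relative to $\pi_s$ is at least $c^\lambda$. Hence $c_1\le\psi''(t)\le\kappa^2$ on $[0,\lambda]$. Since $\log q_t=\psi(t)/t$,

$$
\partial_t\log q_t=\int_0^1a\,\psi''(at)\,da,
$$

which proves (b).

Finally, $d(s)=\psi'(\lambda)-\psi(\lambda)/\lambda=\lambda\,\partial_\lambda\log q_\lambda(s)$, and the variance in (c) is $\psi''(\lambda)$. The upper bound on $d(s)$ follows from $x/q_\lambda(s)\le1/c$. ∎

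### Proof of Theorem 2

Let $\ell=\log N$ and $\lambda'=\lambda-8\kappa/(c_1\ell)$. Choose

$$
q=q_{\lambda'},\quad w=\lceil\ell^2\rceil,\quad L=\lceil\ell^3\rceil,\quad\eta=\ell^{-1},\quad\theta=\ell^{-7},\quad\beta=e^{-cw/(2\kappa)}.
$$

For large $N$, these parameters are admissible, $\lambda'\ge\lambda/2$, and $\delta=e^{-\Omega(\ell^2)}$.

*The gap.* Condition on $Y$. Each $-\log p_i$ lies in $[0,\kappa]$ and has variance at least $c$, so its mean is at least $c/\kappa$. By Hoeffding's inequality, the first $w$ NTPs of a block have product greater than $\beta$ with probability $e^{-\Omega(\ell^2)}$.

The variables $(p_i/q_i)^{\lambda'}$ are conditionally independent with mean one. Markov's inequality and a union bound over intervals show that (3) fails in a given block with probability at most $L^2(N\theta)^{-\lambda'}$. Since $N^{\lambda-\lambda'}$ is constant, every block satisfies

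$$
3\Pr(\text{the block is irregular})+\delta\le\epsilon_N=O(N^{-\lambda}\ell^{6+7\lambda}).\tag{A.5}
$$

The laws $\mathbb P_z$ and $\mathbb Q_z$ have the same text marginal, and the key law given the text under $\mathbb Q_z$ does not depend on $z$. The variational formula for conditional mutual information therefore gives

$$
\mathsf G\le\mathbb E\,\mathrm{KL}(\mathbb P_Z\|\mathbb Q_Z).
$$

By Theorem 1(iii), this is at most $O(L)B\epsilon_N=O(n\epsilon_N)$.

*The evidence.* By (A.2) and (A.5), a block is unmarked with probability at most $\eta+\epsilon_N$. Since $\eta\le1/2$ and $c\le q_i\le1$,

$$
\log\Lambda_b\ge\log\eta+\sum_{i\in\text{block }b}\log\frac1{q_i}-\kappa w-\kappa L\,\mathbf 1\{b\text{ is unmarked}\}.
$$

Summing over blocks and allowing for the remainder gives

$$
I(\xi;Y)\ge\mathbb E\log\Lambda\ge R_n(\lambda')-\kappa L-\frac nL\{\log\ell+\kappa w+\kappa L(\eta+\epsilon_N)\}.
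$$

As $n\ge\ell^4$, the subtracted terms total at most $4\kappa n/\ell$ for large $N$. Lemma A.1(b) gives $R_n(\lambda')-R_n(\lambda)\ge4\kappa n/\ell$, which completes the proof. ∎

### Proof of Theorem 3

We divide the text into windows and show that many of them carry strong evidence. If the gap were small, some of these would also be unusually predictable. We then show that the generator cannot find enough windows with both properties.

Put $q=q_\lambda$ and

$$
D=\log N+3\log\log N,\qquad h=\lceil2D/(\lambda c_1)\rceil=O(\log N).
$$

Throughout, $N$ is sufficiently large. We may assume $\mathsf G\le n/(2h)$, since otherwise the conclusion already holds.

*Step 1: Windows.* Parse a text from left to right, ending a window as soon as the sum of $d(y_{1:i})$ over its positions reaches $D$. By Lemma A.1(c), that sum lies in $[D,D+\kappa]$, and the window has length between $D/\kappa$ and $h$. The final incomplete piece has length less than $h$. There are at least $n/h-1$ complete windows.

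Call a string $u$ a *root* if the parsing starts a new piece after $u$. Let $\mathcal W_u$ be the set of complete windows that can follow it. This set is prefix-free.

Let $\mathcal T_u$ consist of $u$ and its extensions of length less than $n$ at which that piece has not yet ended. These sets are disjoint for different roots. The NTPs of every $v\in\mathcal W_u$ are determined by the distributions indexed by $\mathcal T_u$. None of these sets depends on the realized key or prompt.

Write $q(v\mid u)$ for the product of $q$ along $v$ after $u$. Define

$$
P_\xi(v\mid u)=\frac{\Pr(uv\preceq Y\mid\xi)}{\Pr(u\preceq Y\mid\xi)},\qquad
J(u,v)=\log\frac{P_\xi(v\mid u)\,q(v\mid u)}{\bar P(v\mid u)},
$$

where $P_\xi(v\mid u)=0$ if its denominator vanishes. The prompt is averaged out, so these are functions of the key alone.

Call a window *strong* if $J(u,v)\ge-1$. Call it *predictable* if $P_Z(v\mid u)\ge e^Dq(v\mid u)$. Let $K_1$ count the strong windows of $Y$, and let $K_2$ count those that are both strong and predictable.

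*Step 2: Many windows are strong.* The expected sum of $J$ over all pieces of $Y$, including the incomplete one, equals $I(\xi;Y)-R_n(\lambda)$. By (1), this is at least $-\mathsf G$.

Every piece has $J\le\kappa h$, because $q\le1$ and $\bar p\ge c$. A complete window that is not strong has $J<-1$. Hence

$$
-\mathsf G\le-(n/h-1)+(\kappa h+1)\mathbb EK_1+\kappa h .
$$

Using $\mathsf G\le n/(2h)$ and $n\ge(\log N)^4$, we obtain

$$
\mathbb EK_1\ge\frac{n}{4h(\kappa h+1)}.\tag{A.6}
$$

*Step 3: A small gap requires strong, predictable windows.* Condition on a text containing the window $(u,v)$. Let $U=\sum_i\log(p_i/q_i)$ over that window, and let $a_{uv}$ be the conditional probability that $U\ge D$. By Lemma A.1(a), it depends only on $u$ and $v$.

Under the product of the tilted laws in Lemma A.1(c),

$$
a_{uv}=\widetilde{\mathbb E}\big[e^{-\lambda U}\mathbf 1\{U\ge D\}\big].
$$

The tilted mean of $U$ lies in $[D,D+\kappa]$. Its tilted variance satisfies $c_1D/\kappa\le\sigma^2\le\kappa^2h$, so $\sigma\ge15\kappa$ for large $N$. The standard normal density exceeds $1/5$ on $[0,1]$. The Berry–Esseen inequality therefore yields

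$$
\widetilde\Pr\{0<U-\widetilde{\mathbb E}U\le15\kappa\}\ge\frac{3\kappa}\sigma-\frac{2\kappa}\sigma\ge h^{-1/2}.
$$

It follows that

$$
a_*:=e^{-\lambda(D+16\kappa)}h^{-1/2}\le a_{uv}\le e^{-\lambda D}.\tag{A.7}
$$

For any events $A$ and $E$, the bound of KL divergence by squared Hellinger distance gives

$$
I(\mathbf 1_A;\mathbf 1_E)\ge\Big(\sqrt{\Pr(A)\Pr(E)}-\sqrt{\Pr(A\cap E)}\Big)^2\ge\tfrac12\Pr(A)\Pr(E)-\Pr(A\cap E).\tag{A.8}
$$

Given $Y=y$, the NTP vectors of different windows are independent functions of $Z$. Thus $I(Z;\xi\mid Y=y)$ is at least the sum of their individual mutual informations with $\xi$.

For each window, apply data processing and (A.8) to the events that it is predictable and that it is strong. Averaging over $y$ gives

$$
\mathsf G\ge\tfrac12a_*\,\mathbb EK_1-\mathbb EK_2.\tag{A.9}
$$

*Step 4: Such windows are hard to find.* The posterior law of a window's NTPs has density $P_Z(v\mid u)/\bar P(v\mid u)$ relative to their prior law. By (A.7), the prior probability that the window is predictable is at most

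$$
a_{uv}\,e^{-D}\frac{\bar P(v\mid u)}{q(v\mid u)}\le e^{-(1+\lambda)D}\frac{\bar P(v\mid u)}{q(v\mid u)}.
$$

If the window is strong, the last ratio is at most $eP_\xi(v\mid u)$.

Call a root *lucky* if some $v\in\mathcal W_u$ is both strong and predictable. The key is independent of $Z$, and $\sum_{v\in\mathcal W_u}P_\xi(v\mid u)\le1$. A union bound gives

$$
\Pr(u\text{ is lucky}\mid\xi)\le e^{1-(1+\lambda)D}.\tag{A.10}
$$

Let the generator finish by calling the model on every proper prefix of its output. It now makes at most $(N+1)n$ calls. Say that a root $u$ is *touched* if some call lies in $\mathcal T_u$.

Fix the key and private coins. Whether $u$ is touched depends only on the distributions outside $\mathcal T_u$, because the generator sees none inside before its first call there. Whether $u$ is lucky depends only on those inside. The two events are therefore independent.

At most $(N+1)n$ roots are touched, and each window counted by $K_2$ has its own touched, lucky root. Summing (A.10) gives

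$$
\mathbb EK_2\le(N+1)n\,e^{1-(1+\lambda)D}.\tag{A.11}
$$

Combining (A.6), (A.9) and (A.11),

$$
\mathsf G\ge ne^{-\lambda D}\left\{\frac{e^{-16\lambda\kappa}}{8h^{3/2}(\kappa h+1)}-\frac{2e}{(\log N)^3}\right\}.
$$

The first term in braces has order $(\log N)^{-5/2}$, so the difference exceeds $(\log N)^{-3}$ for large $N$. Since $e^{-\lambda D}=N^{-\lambda}(\log N)^{-3\lambda}$, the theorem follows. ∎

### Proof of Corollary 2

By Lemma A.1(b), $|R_n(\lambda)-R_n(\lambda^*)|\le\kappa^2n|\lambda-\lambda^*|$. Choose a fixed $\lambda>0$ within $\epsilon/\kappa^2$ of $\lambda^*$.

For (i), take $\lambda>\lambda^*$ and apply Theorem 2 with $N=\lfloor n^{\gamma-1}\rfloor$. For (ii), take $\lambda<\lambda^*$ and apply Theorem 3 with $N=\lceil n^{\gamma-1}\rceil$. In both cases, the bound is $n^{1-\lambda/\lambda^*+o(1)}$. ∎

### Proof of Remark 1

Except for Step 4 in the proof of Theorem 3, the arguments use independence only along individual paths, which contain $n$ prefixes.

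Step 4 does not use unbiasedness. With the functions $P_\xi$ held fixed, it bounds the mean of $K_2$, which is determined by the key, the private coins and the answers to at most $(N+1)n$ adaptive calls. Their joint law is the same under $(N+1)n$-wise independence as under full independence. Hence (A.11) remains valid. ∎
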